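# The Computational Power of Key–Value Cache Eviction

Claude

*Autonomous unpublished manuscript*

## Abstract

What can a transformer compute when its key–value cache has a budget and an eviction policy decides what stays? Eviction is meant to approximate full attention. We show that it adds computational power, and we determine how much for the standard attention-based policies, TOVA and H₂O.

At finite precision and without positional embeddings, left-to-right full attention recognizes only star-free languages. We show that a single TOVA head with one cache slot recognizes an $\mathsf{NC}^1$-complete language. Transformers built from such heads recognize exactly the regular languages in which every word of length at most two acts aperiodically. Given the position modulo three, they recognize exactly the regular languages.

At logarithmic precision with polynomial padding, full attention stays within $\mathsf{TC}^0$. We show that head-wise TOVA yields exactly the comparator-circuit class $\mathsf{CC}$, whereas layer-wise TOVA and H₂O yield exactly $\mathsf P$. For the last two policies, a budget of $O(b)$ entries corresponds exactly to polynomial time with space $O(b\log n)$. All results hold at constant depth and without chain of thought, and no construction exploits rounding.

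## 1 Introduction

We study causally masked transformers whose key–value cache is held to a budget by an eviction policy. Does discarding tokens only lose information, or can the choice of what to discard perform a computation that full attention cannot?

The standard limits on transformers assume that the set of visible positions is fixed in advance. With left-to-right finite-precision attention and no positional embeddings (NoPE), a transformer recognizes only star-free languages (Nowak, Cotterell, and Boumasmoud 2026). At logarithmic precision it stays within $\mathsf{TC}^0$, even if polynomially many blank tokens are appended (Merrill and Sabharwal 2023, 2025). The usual ways past these limits are to grow the depth, generate a chain of thought, or change the architecture.

Our starting point is the view of Nowak et al. (2026) that a head is a memory, whose power depends on the transformations that tokens apply to it. In every mechanism they consider, keys and values write to this memory and the current query only reads it. Attention-based eviction changes that. TOVA (Oren et al. 2024) discards the token that the current query attends to least. H₂O (Zhang et al. 2023) discards the token that has received the least attention so far. Under either policy the query writes, and the effect of the write depends on what the cache already holds.

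We characterize the resulting power in two regimes. At finite precision, one cache slot already supplies permutation groups, the algebraic components that are missing from the hierarchy of Nowak et al. The only remaining obstruction is that an input of period one or two cannot drive a modular counter. This gives an exact and decidable characterization (Theorem 11). A clock of period three removes the obstruction (Corollary 12).

At logarithmic precision with padding, the policies give different classes (Theorem 19). Priorities that are fixed when a token arrives keep the model in $\mathsf{TC}^0$. Evicting by the current score gives $\mathsf L$ at constant budget and $\mathsf{CC}$ at polynomial budget. Adding attention weights across heads or across time turns the cache into general-purpose memory, and a polynomial budget then gives $\mathsf P$. With these policies, blank tokens are as powerful as a chain of thought of polynomial length.

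One consequence concerns implementation. Determining which tokens H₂O or layer-wise TOVA retains is $\mathsf P$-complete, even when all queries and keys are given in advance. Unless $\mathsf{NC}=\mathsf P$, these policies cannot be evaluated by polynomial-size circuits of polylogarithmic depth.

## 2 Algebraic and Complexity Preliminaries

Let $\mathcal L\subseteq\Sigma^*$ be a regular language with syntactic morphism $\eta\colon\Sigma^*\to M$. By Schützenberger (1965), $\mathcal L$ is star-free exactly when $M$ is **aperiodic**, meaning that some $N$ satisfies $\eta(u)^N=\eta(u)^{N+1}$ for all words $u$. We need a weaker condition.

**Definition 1.** A regular language is **2-aperiodic** if some $N$ satisfies $\eta(u)^N=\eta(u)^{N+1}$ for all words $u$ of length at most two.

The languages $(aa)^*$ and $(abab)^*$ are not 2-aperiodic, but $(abcabc)^*$ is. Every regular language becomes 2-aperiodic when each letter $a$ is replaced by $a\#\#$, for a new symbol $\#$. The condition therefore places no restriction on the groups that divide $M$.

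We write $\mathsf L$ for deterministic logspace, and $\mathsf{TC}^0$ is logspace-uniform throughout. The class $\mathsf{TISP}(\mathrm{poly},s)$ contains the languages decidable simultaneously in polynomial time and space $O(s)$. Its union over polylogarithmic $s$ is $\mathsf{SC}$.

A **comparator circuit** applies a sequence of gates $(x,y)\mapsto(x\wedge y,\,x\vee y)$ to pairs of Boolean wires. The class $\mathsf{CC}$ contains the languages that are logspace reducible to evaluating such a circuit. It is conjectured to be incomparable with $\mathsf{NC}$.

**Fact 2** (Mayr and Subramanian 1992; Cook, Filmus, and Lê 2014). *We have $\mathsf{NL}\subseteq\mathsf{CC}\subseteq\mathsf P$. Every language in $\mathsf{CC}$ is decided by a logspace-uniform family of comparator circuits whose wires are initialized with constants, input bits, or negated input bits. The functions of polynomial output length whose bits are decidable in $\mathsf{CC}$ are closed under composition.*

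## 3 Transformers with Eviction

### 3.1 Attention Heads

Position $0$ holds a beginning-of-sequence symbol, and position $t\ge1$ holds $w_t$. From its layer input $x_t$, a head computes a query $\mathbf q_t$ and an **entry** $(\mathbf k_t,\mathbf v_t)$.

**Definition 3 (Evicting head).** A head with **budget** $B\ge1$ maintains a set $C_t$ of cached positions, starting from $C_{-1}=\emptyset$. At step $t$ it attends to $A_t=C_{t-1}\cup\{t\}$, with scores and weights

$$s_{t,j}=\langle\mathbf q_t,\mathbf k_j\rangle,\qquad a_{t,j}=\frac{\exp s_{t,j}}{\sum_{i\in A_t}\exp s_{t,i}},$$

and outputs $\sum_{j\in A_t}a_{t,j}\mathbf v_j$. If $|A_t|\le B$, then $C_t=A_t$. Otherwise $C_t$ is obtained by removing the position of least **priority**, or the oldest such position in a tie. A head with $B=\infty$ is **full**.

**Definition 4 (Policies).** We consider four ways to set the priority of position $j$ at step $t$.

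- **Static.** It is a number computed from $x_j$ and stored as part of the entry. This covers sliding windows, windows with attention sinks (Xiao et al. 2024), and eviction by key norm (Devoto et al. 2024).
- **Greedy.** It is the score $s_{t,j}$. This is head-wise TOVA.
- **Pooled.** One or more heads of a layer share a cache, and the priority is the sum of their weights $a_{t,j}$. This is layer-wise TOVA, the variant preferred by Oren et al. (2024).
- **Cumulative.** It is the **mass** $\sum_{t'=j}^{t}a_{t',j}$, except that the latest $\rho<B$ positions are exempt from eviction. This is H₂O, which typically takes $\rho=B/2$.

### 3.2 From Heads to Acceptors

A transformer consists of an encoder and a constant number of layers of constant dimension. Each layer has a constant number of heads, followed by a position-wise wiring map that sees $x_t$ and the head outputs. The vector at the last position determines acceptance. We work in two regimes.

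- **Finite regime.** The number format and the budgets are constant, and there are no positional embeddings. Position-wise maps may be arbitrary maps between finite sets, as in the free-wiring assumption of Nowak et al. (2026). The arithmetic must give equal weights to equal scores. It must also represent $-1,0,1$ and give two distinct scores from this set positive weights in the correct strict order.
- **Padded regime.** An input of length $n$ is padded with blanks to $T$ positions. The length $T$, the budgets, and the windows $\rho$ are polynomially bounded functions of $n$, computable in space $O(\log n)$. Numbers have $p=O(\log n)$ bits on each side of the binary point. The encoder sees the position, and all position-wise maps are computable in space $O(\log n)$ given $n$. Sums and dot products are exact. Exponentials, taken after subtracting the top score, and quotients are rounded to $O(\log n)$ bits, so that each weight has error at most $2^{-p}$. Head outputs are rounded to the format.

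In the finite regime, the state of a static or greedy head is its list of cached entries in order of age. We treat pooled heads that share a cache as one head whose entries are tuples. Each input acts on the finitely many lists, and these actions generate the **transition semigroup** of the head.

All three policies are **memoryless**: the list and the current input determine which slot is evicted, and equal entries have equal priority.

## 4 Expressivity of NoPE Transformers with Eviction

This section concerns the finite regime. Full proofs of the sketched lemmas are in Appendix A.

### 4.1 Available Memory Operations

A **signal** assigns to each prefix $w_1\cdots w_t$ an element $f_t$ of a finite set. It is **realizable** if some transformer with greedy heads of budget one holds $f_t$ at position $t$, on every input. Layers can be stacked and can pass their inputs on. Hence any position-wise function of finitely many realizable signals is realizable.

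**Lemma 5 (Register).** *Let $Z$ be finite, let $z_0\in Z$, and let $\tau_t\in Z$ and $H_t\subseteq Z$ be realizable signals. For $t\ge1$, define*

$$z_t=\begin{cases}\tau_t&\text{if }z_{t-1}\in H_t,\\ z_{t-1}&\text{otherwise.}\end{cases}$$

*Then one further head realizes both $z_{t-1}$ and $z_t$.*

*Proof.* The key and the value at position $t$ are the one-hot code of $\tau_t$, where we set $\tau_0=z_0$. The query is $0$ in coordinate $\tau_t$, is $-1$ in the other coordinates of $H_t$, and is $+1$ elsewhere.

Suppose the cached entry codes $z_{t-1}$. If $z_{t-1}=\tau_t$, the two entries are equal and the survivor codes $z_t$. Otherwise the new entry scores $0$, while the old one scores $-1$ if $z_{t-1}\in H_t$ and $+1$ if not. Again the survivor codes $z_t$.

The output has support $\{z_{t-1},\tau_t\}$. Together with $\tau_t$ and $H_t$, this determines $z_{t-1}$ and $z_t$. ∎

We use three special cases.

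- A **delay** has $H_t=Z$. It supplies the previous value of a signal.
- A **latch** has $H_t\in\{\emptyset,Z\}$. It supplies the value that a signal had when some condition last held.
- A **move** $u\to v$ is a step with $H_t=\{u\}$ and $\tau_t=v$.

Delays and latches are aperiodic, but moves generate permutations.

**Corollary 6.** *A one-layer NoPE transformer with one greedy head of budget one recognizes a language that is $\mathsf{NC}^1$-complete under $\mathsf{AC}^0$ reductions.*

*Proof.* Let the letters be the moves on $Z=\{1,\dots,6\}$. Start at $1$ and accept if the register ends at $1$. This language is regular, so it is in $\mathsf{NC}^1$.

For distinct $i,j\le5$, the word $(i\to6)(j\to i)(6\to j)$ acts on $\{1,\dots,5\}$ as the transposition $(i\;j)$. Padding with $1\to1$, we can express all elements of $S_5$ by words of one fixed length. By Barrington (1989), it is $\mathsf{NC}^1$-hard to decide whether a product in $S_5$ is the identity or a fixed 5-cycle. Of these two, only the identity fixes $1$. ∎

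The transposition above takes three steps. The next lemma shows that no periodic input of period one or two can drive a counter, whatever the budget.

**Lemma 7 (Short periods).** *Let $\ell\in\{1,2\}$. If the input of a memoryless head is eventually $\ell$-periodic, then so is its sequence of states.*

*Proof sketch.* Eventually the state is determined by the number of cached odd positions. Each step acts on this number by a nondecreasing map. ∎

For the lower bound, we cut the input into segments long enough that one segment's product can be applied to a register while the next segment is read.

**Definition 8.** A **$g$-segmentation** for $\eta$ is a realizable set of positive positions, called **marks**, with two properties. Any two marks are at least $g$ apart, and the signal

$$\sigma_t=\eta(w_{m+1}\cdots w_t)$$

is realizable. Here $m$ is the last mark strictly before $t$, or $0$ if there is none.

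**Lemma 9.** *The syntactic morphism of a 2-aperiodic language has a 3-segmentation.*

*Proof sketch.* A local rule places a mark near every violation of period two. A long segment then has period two except near its ends, so its ends determine its product. ∎

**Lemma 10.** *If a morphism $\eta$ to a finite monoid $M$ has a 3-segmentation, then the signal $\eta(w_1\cdots w_t)$ is realizable.*

*Proof sketch.* Three moves per mark count the marks modulo two, which lets us double their spacing. Once the spacing is $2|M|$, there is time to multiply a register by each segment's product. ∎

### 4.2 Recognizable Languages

**Theorem 11.** *In the finite regime, transformers with greedy heads recognize exactly the 2-aperiodic languages. So do transformers with pooled heads. Budget one suffices in both cases. The class does not grow if we add finite-state heads with aperiodic transition semigroups, which include all the heads of Nowak et al. (2026).*

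*Proof.* Lemmas 9 and 10 recognize every 2-aperiodic language with greedy heads of budget one. We may put one head in each layer. The scores in Lemma 5 are ordered like their weights, so the same construction works under the pooled policy.

Conversely, the head states and the latest decision form the state of a finite automaton, so the recognized language is regular. Fix words $x,u$ with $1\le|u|\le2$, and run the transformer on $xuuu\cdots$.

Suppose that the input of a layer is eventually $|u|$-periodic. Then so are the states of its memoryless heads, by Lemma 7. So are the states of its aperiodic heads, because the powers of the transformation induced by one period stabilize. Hence the layer's output is eventually $|u|$-periodic.

By induction over the layers, the automaton's state after $xu^i$ is eventually constant in $i$. The same then holds for the membership of $xu^iy$, for every $y$. There are finitely many pairs $(\eta(x),\eta(y))$, so $\eta(u)^N=\eta(u)^{N+1}$ for all large $N$. ∎

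**Corollary 12.** *If the encoder also receives $t\bmod3$, these transformers recognize exactly the regular languages.*

*Proof.* The model is still a finite automaton. For the converse, mark the positive multiples of three. Segments have length at most three, so delays realize $\sigma_t$, and Lemma 10 applies. ∎

A bounded cache with static priorities gives no such gain.

**Proposition 13.** *In the finite regime, transformers with static heads recognize exactly the star-free languages.*

*Proof.* A static head retains the $B$ highest entries, ranked by priority and then by recency. When it reads $u^{B+1}$ from any state, each entry of the first copy of $u$ is outranked by its $B$ later copies. Thus $u^{B+1}$ and $u^B$ act alike, and the head is aperiodic. Cascades of aperiodic automata are aperiodic, which gives the upper bound.

For the converse, a static head of budget one implements a latch. Give priority $1$ to position $0$ and to the positions that set the latch, and priority $0$ to the rest. Use zero scores, and read the output as in Lemma 5. Cascades of latches recognize all star-free languages (Krohn and Rhodes 1965). ∎

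## 5 Expressivity of Padded Transformers with Eviction

We now turn to the padded regime. Let $b(n)\ge1$ be polynomially bounded and computable in space $O(\log n)$. For a policy $\Pi$, let $\Pi[b]$ be the class of languages recognized when each head either is full or uses $\Pi$ with budget $O(b)$. Let $\Pi[\mathrm{poly}]$ be the union over all such $b$. Full heads are allowed so that the input stays readable when $b$ is small.

Full proofs of the lemmas in this section are in Appendix B.

### 5.1 Bounds by Policy

**Lemma 14.** *For each of the four policies, $\Pi[b]\subseteq\mathsf{TISP}(\mathrm{poly},b\log n)$.*

*Proof sketch.* Store the cached positions and their masses, and recompute layer inputs when they are needed. ∎

**Lemma 15.** *$\mathrm{Static}[\mathrm{poly}]\subseteq\mathsf{TC}^0$ and $\mathrm{Greedy}[\mathrm{poly}]\subseteq\mathsf{CC}$.*

*Proof sketch.* A static cache is found by counting. A greedy eviction removes the first available item from a list that does not depend on the cache, and one pass of comparators does this. ∎

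**Lemma 16.** *$\mathsf L\subseteq\mathrm{Greedy}[1]$ and $\mathsf{CC}\subseteq\mathrm{Greedy}[\mathrm{poly}]$.*

*Proof sketch.* View the cached entries as pebbles on polynomially many addresses. One pebble can follow a logspace computation. With many pebbles, the moves $v\to u$ and $u\to v$ together form a comparator gate. ∎

**Lemma 17.** *$\mathsf{TISP}(\mathrm{poly},b\log n)\subseteq\mathrm{Pooled}[b]$.*

*Proof sketch.* To compute a function of two cached values, we present one candidate entry for each guess of those values. A wrong guess inflates the softmax denominator of one head, and the candidate is evicted. ∎

**Lemma 18.** *$\mathsf{TISP}(\mathrm{poly},b\log n)\subseteq\mathrm{Cumulative}[b]$. This holds in particular with $\rho=0$ and with $\rho=B/2$.*

*Proof sketch.* We again present one candidate per guess. The masses are arranged so that the candidates compete for a single slot, and the correct guess has the smallest denominator. ∎

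### 5.2 Recognizable Languages

**Theorem 19.** *In the padded regime:*

1. $\mathrm{Static}[\mathrm{poly}]\subseteq\mathsf{TC}^0$.
2. $\mathrm{Greedy}[1]=\mathsf L$ *and* $\mathrm{Greedy}[\mathrm{poly}]=\mathsf{CC}$.
3. $\mathrm{Pooled}[b]=\mathrm{Cumulative}[b]=\mathsf{TISP}(\mathrm{poly},b\log n)$ *for every $b$. Constant, polylogarithmic, and polynomial budgets give $\mathsf L$, $\mathsf{SC}$, and $\mathsf P$, respectively.*

*Two layers suffice in parts 2 and 3. The first has one full head and the second has one cache.*

*Proof.* Part 1 is in Lemma 15. For part 2, Lemma 16 gives both lower bounds. The upper bounds are Lemma 14 with $b=1$, and Lemma 15. Part 3 combines Lemmas 14, 17, and 18. The constructions in Appendix B all have the stated two layers. ∎

Part 1 allows the same encoders and wiring maps as the other parts, so the added power comes from the policy. The following corollary makes no assumption about wiring at all.

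**Corollary 20.** *Suppose we are given a budget, a set $J$ of positions, and the queries and keys of one cache over $T$ positions. The vectors have a sufficiently large constant dimension and $O(\log T)$-bit coordinates. Under logspace reductions, deciding whether the final cache meets $J$ is $\mathsf{CC}$-complete for the greedy policy. It is $\mathsf P$-complete for two pooled heads and for one cumulative head.*

*Proof.* Membership follows from the circuit in Lemma 15 and from direct simulation. For hardness, the second-layer queries and keys in Lemmas 16–18 are logspace computable from the input. Omit the final readout step. Let $J$ be the positions carrying the output address, and in Lemmas 17 and 18 also the accepting value. ∎

| Policy | Finite regime | Padded, constant budget | Padded, polynomial budget |
|---|---|---|---|
| static | star-free | within $\mathsf{TC}^0$ | within $\mathsf{TC}^0$ |
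| greedy (head-wise TOVA) | 2-aperiodic | $\mathsf L$ | $\mathsf{CC}$ |
| pooled (layer-wise TOVA) | 2-aperiodic | $\mathsf L$ | $\mathsf P$ |
| cumulative (H₂O) | not treated | $\mathsf L$ | $\mathsf P$ |

*Table 1: Languages recognized at constant depth under each eviction policy.*

### 5.3 The Importance of Normalization

Under the greedy policy, the order of two entries never depends on a third. Two caches that differ by one exchanged position continue to differ by at most one when they see the same scores. A greedy head can therefore move a stored fact but cannot copy it.

Once weights from different softmax evaluations are added, the denominators matter. A third entry can then reverse the order of two others and remain in the cache itself. This operation reads an entry without consuming it, and it is what takes the constructions from $\mathsf{CC}$ to $\mathsf P$.

## 6 Related Work

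We build on Nowak et al. (2026), who analyze heads through their transition semigroups and suggest choosing attention mechanisms by the algebraic components they supply. Their classes lie within the star-free languages. So do the NoPE classes of Yang, Chiang, and Angluin (2024) and Li and Cotterell (2025, 2026). Padded transformers without eviction are characterized by Merrill and Sabharwal (2025) and Svete et al. (2026). PaTH attention (S. Yang et al. 2025) reaches $\mathsf{NC}^1$-complete problems by inserting products of input-dependent matrices into the scores.

Oren et al. (2024) observed that a transformer with a bounded cache is a recurrent network, but did not characterize its power. Theoretical work on cache compression has mainly asked how well full attention can be approximated (Zhang et al. 2023; Haris and Onak 2025).

Chain of thought gives polynomial time (Merrill and Sabharwal 2024; Z. Li et al. 2024). With chain of thought, context length and context management have been related to space (C. Yang et al. 2025; Li and Wang 2025; Cui, Wei, and He 2026). Those simulations feed generated tokens back into the model, whereas ours generate none.

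Several ingredients of our proofs are classical. Moves are the idempotent maps studied by Howie (1966). Lemma 9 uses the idea of Krieger's (1982) marker lemma. The circuit in Lemma 15 is the known reduction from greedy matching to comparator circuits (Mayr and Subramanian 1992; Cook et al. 2014). We supply a program through the positions as in Z. Li et al. (2024), and use quadratic scores for lookup as in Barceló et al. (2024). Monniaux and Touzeau (2019) encode computations in the replacement policies of processor caches, in order to prove hardness of cache analysis.

## 7 Discussion

An eviction policy is part of the computational model, just as the arithmetic and the mask are. Bounds proved for full attention do not carry over to a model that is run with TOVA or H₂O. In the finite regime the gain is unconditional. In the padded regime our characterizations are unconditional, but the strictness of $\mathsf{TC}^0\subseteq\mathsf L\subseteq\mathsf{CC}\subseteq\mathsf P$ is conjectural.

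The results concern what suitable parameters can express. They do not show that training finds such parameters, and a model trained with a full cache has no incentive to. We also assume that the policy is applied at every position, so one-time compression of a prompt is not covered.

Two cases remain open. One is the greedy policy at intermediate budgets, such as polylogarithmic ones. The other is the cumulative policy in the finite regime, where the rounding of masses has to be specified.

## A Proofs for the Finite Regime

### Proof of Lemma 7

Suppose $x_{t+\ell}=x_t$ for all $t>t_0$. Call the positions up to $t_0$ *early* and the others *late*. An evicted position never returns. So from some time on the cache is full, and consists of a fixed set of early positions followed by a fixed number $m$ of late ones. Consider only such times.

If $\ell=1$, all late entries are equal, so the state is constant.

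Let $\ell=2$. Late positions of the same parity have equal entries and hence equal priorities, so they are evicted oldest first. For some number $c_t$, the late part of $C_t$ therefore consists of the latest $c_t$ odd positions and the latest $m-c_t$ even positions.

The number $c_t$ and the parity of $t$ determine the list of entries, the parity of each late slot, and the next input. Since the policy is memoryless, they determine $c_{t+1}$. Thus $c_{t+1}=f(c_t)$ for even $t$ and $c_{t+1}=f'(c_t)$ for odd $t$, where $f$ and $f'$ are defined on the values that occur.

When an odd position arrives, one late position leaves, so $f(c)-c\in\{0,1\}$. For integers $c<c'$ this gives

$$f(c)\le c+1\le c'\le f(c').$$

Similarly $f'(c)-c\in\{-1,0\}$, so $f'$ is also nondecreasing. Along even times, $c_t$ is an orbit of the nondecreasing map $f'\circ f$. It is therefore monotone, and being bounded, eventually constant. Hence the state is eventually 2-periodic. ∎

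### Proof of Lemma 9

Extend the input arbitrarily to an infinite word. The marks defined below depend only on the prefix, so the extension is harmless.

*The marks.* Call $t\ge3$ a *break* if $w_t\ne w_{t-2}$, and give it the *color* $(w_{t-1},w_t)$. Breaks at distance one or two have different colors. Indeed, equal colors at $t$ and $t+1$ force $w_{t+1}=w_{t-1}$, and equal colors at $t$ and $t+2$ force $w_{t+2}=w_t$. In both cases the later position is not a break.

Order the colors linearly. Call a break a *peak* if its color exceeds that of every other break within distance two. Mark $t$ when $t-2$ is a peak. This depends only on the last seven positions, so delays realize it. Marks are at least three apart.

A break that is not a peak has a break of larger color within distance two. After fewer than $|\Sigma|^2$ such steps we reach a peak. Hence every break is within $D=2|\Sigma|^2$ of a mark.

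*The segment products.* Let $N$ be as in Definition 1, put $E=D+N+2$, and let $m$ be as in Definition 8. Delays supply the last $2E$ letters and tell us which of these positions are marks or position $0$. If $t-m<2E$, this determines $\sigma_t$.

Suppose $t-m\ge2E$. A latch that is set $E$ steps after each mark, and $E$ steps after position $0$, supplies $w_{m+1}\cdots w_{m+E}$. There is no mark strictly between $m$ and $t$, so there is no break strictly between $m+D$ and $t-D$. Therefore

$$y=w_{m+D+1}\cdots w_{t-D-1}$$

has the form $(ab)^i$ or $(ab)^ia$, with $i>N$.

The first $E$ letters of the segment give $a$, $b$, and the part before $y$. The last $E$ letters give the last letter of $y$ and the part after $y$. If $a=b$, then $\eta(y)=\eta(a)^N$. If $a\ne b$, then $\eta(y)$ is $\eta(ab)^N$ or $\eta(ab)^N\eta(a)$, according to the last letter of $y$. So $\sigma_t$ is a function of realizable signals. ∎

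### Proof of Lemma 10

*Doubling the spacing.* Take a $g$-segmentation with $g\ge3$. Start a register on $\{0,1,*\}$ at $0$. For each mark $m$, perform the moves

$$0\to *,\qquad 1\to0,\qquad *\to1$$

at positions $m$, $m+1$, and $m+2$. Elsewhere take $H_t=\emptyset$. The three moves exchange $0$ and $1$, and they finish before the next mark. Just before the $i$th mark, the register therefore holds $(i-1)\bmod2$.

Keep only the even-numbered marks. They form a realizable set and are at least $2g$ apart. Use a latch, initially $1\in M$, that stores $\sigma_m$ at odd-numbered marks $m$ and stores $1$ at even-numbered marks. The new segment product at $t$ is the value of this latch before step $t$, multiplied on the right by $\sigma_t$. This gives a $2g$-segmentation.

*Multiplying the segments.* By repeated doubling, assume $g\ge2|M|$. Let $M'=\{x':x\in M\}$ be a disjoint copy of $M$, and start a register on $M\cup M'$ at $1$.

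Beginning at each mark $m$, perform the $|M|$ moves $x\to(x\sigma_m)'$ for $x\in M$, and then the $|M|$ moves $x'\to x$. Delays supply $\sigma_m$ and the time since $m$. Exactly one move of each phase takes effect, so the register is multiplied on the right by $\sigma_m$. Both phases finish before the next mark.

By induction, just before a mark $m$ the register holds the product of the input up to the preceding mark. Multiplying this by $\sigma_m$ gives $\eta(w_1\cdots w_m)$. Store that value in one more latch, initially $1$. At any position $t$, the value of this latch before step $t$, multiplied by $\sigma_t$, is $\eta(w_1\cdots w_t)$. ∎

## B Proofs for the Padded Regime

We use the standard fact that exponentials, logarithms, and quotients of $O(\log n)$-bit numbers can be approximated to $O(\log n)$ bits in space $O(\log n)$.

### B.1 Upper Bounds

**Proof of Lemma 14.** Consider one layer, with its input sequence on a read-only tape. The output of a full head at a given position is computed in logspace by a few passes over the tape. An evicting head is simulated from left to right by storing its $O(b)$ cached positions and their masses. So the layer is computable in polynomial time and space $O(b\log n)$.

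Compose the layers by rerunning the preceding layer whenever one of its output bits is needed. The depth is constant, so the time stays polynomial and the space stays $O(b\log n)$. ∎

**Proof of Lemma 15.** For a static head, $j\le t$ belongs to $C_t$ exactly when fewer than $B$ positions up to $t$ outrank it by priority and then recency. Counting, maxima, and iterated addition are in $\mathsf{TC}^0$. Every other operation acts on $O(\log n)$ bits and is a logspace-constructible lookup table. This proves the first inclusion.

For a greedy head, all scores $s_{t,j}$ with $j\le t$ are logspace computable from the layer input. To find $C_t$, take wires $c_0,\dots,c_t$ initialized to $1$. For each step $t'=B,\dots,t$, take a fresh wire $e$ initialized to $0$. Run through the positions $j\le t'$ in increasing lexicographic order of $(s_{t',j},j)$, and apply

$$(c_j,e)\mapsto(c_j\wedge e,\;c_j\vee e).$$

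This pass clears the first wire that holds $1$ and leaves the other $c_j$ unchanged, which is exactly the eviction at step $t'$. At the end, $c_j=1$ if and only if $j\in C_t$.

A layer is thus the composition of three functions. The first builds these circuits in logspace and passes the layer input along. The second evaluates the circuits. The third computes the layer output from the sets $C_t$ in logspace. The bits of each function are decidable in $\mathsf{CC}$, so Fact 2 gives the second inclusion. ∎

### B.2 Scripts and Addressing

In each lower bound, the second layer follows a **script** with one step per position. The key, value, and queries of step $t$ are computed in logspace from $n$, $t$, and a single symbol $w_i$. The index $i\le t$ is computed in logspace from $n$ and $t$.

The first layer fetches $w_i$ with a full head. Its values are one-hot codes of the symbols, and its scores are $K(2ij-j^2)=Ki^2-K(i-j)^2$ for a large $K$. Every script idles until position $n$ has passed before it consults the input.

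In the second layer, position $j$ carries an **address** $r$ and a **datum** $y$, both polynomially bounded integers. We call it a token $(r,y)$. Its key lists the monomials of degree at most eight in $(r,y,j)$. A query is then the coefficient vector of a polynomial of that degree.

**Lemma 21 (Addressing).** *Let $r_1,\dots,r_m$ be distinct addresses, with $m\le4$. Let $f_1,\dots,f_m$ be polynomials of degree at most two in $(y,j)$. Suppose that $K$ and their coefficients are polynomially bounded. Then some query with polynomially bounded coordinates gives score $f_i(y,j)$ to the tokens with address $r_i$, and score at most $-K$ to all others. Alternatively, it can give all others score at least $K$.*

*Proof.* Let $P_i$ be the Lagrange polynomials for the nodes $r_1,\dots,r_m$. Use

$$\sum_iP_i(r)f_i(y,j)\;\mp\;K'\prod_i(r-r_i)^2,$$

where $K'-K$ bounds the absolute value of the first sum on all tokens. The product vanishes at the listed addresses and is at least $1$ at every other address. ∎

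Unless stated otherwise, addresses that a step does not mention receive score at most $-K$.

We fix the length $T$ of the script first, and put $\varepsilon=10^{-4}T^{-4}$. The *ideal weights* of a step are the exact softmax after discarding the positions that trail the top score by at least $K-1$. We take $K=O(\log T)$ and then $p=O(\log n)$ large enough that every computed score and weight is within $\varepsilon$ of its ideal value.

### B.3 Greedy Eviction

**Proof of Lemma 16.** Regard each cached token as a pebble on its address. The first $B$ positions put $B$ pebbles on address $0$.

For $u\ne v$, a *move* $u\to v$ is a token with address $v$ whose query scores $0$ at address $u$, $1$ at address $v$, and at least $K\ge2$ elsewhere. If there is a pebble on $u$, one such pebble is evicted. Otherwise a token with address $v$ is evicted, which cancels the arrival. So the step transfers one pebble from $u$ to $v$ if there is one, and otherwise changes no pebble count. To idle, we move from an unused address.

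The last step tests an address $u$. Its token has a fresh address and value $0$, while all earlier tokens have value $1$. It gives score $0$ to itself and score $K$ to address $u$. The output is close to $1$ if $u$ holds a pebble and close to $0$ otherwise.

*Logspace.* Take $B=1$ and a logspace machine with a unique accepting configuration, which stays in place once it halts. The addresses number the polynomially many pairs of a time and a configuration, with the initial pair at address $0$. In order of increasing time, perform the move from each pair to its successor. The successor depends on a single input symbol, whose index is part of the configuration. The pebble follows the computation, and we test the accepting pair at the final time.

*Comparator circuits.* Take the circuit from Fact 2, with input symbols coded in binary. Let its wires be the addresses $1,\dots,B$. For each wire $u$, perform $0\to u$ if its initial value is $1$, and idle otherwise.

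For a gate that puts the conjunction on $u$ and the disjunction on $v$, perform $v\to u$ and then $u\to v$. If the pebble counts on $(u,v)$ are $(x,y)\in\{0,1\}^2$, they become $(x+y,0)$ and then $(x\wedge y,\,x\vee y)$. Finally, test the output wire. ∎

### B.4 Programs of Bounded Width

A **program of width $W$** computes values $y_1,\dots,y_G\in\{0,\dots,R-1\}$, where $G>W$. It starts with $y_1=\dots=y_W=0$, and for $W<s\le G$ it sets

$$y_s=F_s\bigl(y_{\alpha(s)},\,y_{\beta(s)},\,w_{i(s)}\bigr),\qquad s-W<\alpha(s)<\beta(s)<s.$$

It accepts if $y_G=1$. We require that $G$ and $R$ be polynomial in $n$, and that the program be constructible from $n$ in space $O(\log n)$.

**Lemma 22.** *Every language in $\mathsf{TISP}(\mathrm{poly},b\log n)$ has programs of width $W=O(b)$, with $W\ge4$.*

*Proof.* Use a machine with one work tape, which costs only polynomial time. Cut that tape into $h=O(b)$ blocks of $\lceil\log(n+2)\rceil$ cells. A configuration consists of $h+1$ polynomially bounded values: the blocks, and a control value that holds the state and the head positions.

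Round $(i,j)$ performs one machine step if the input head is on cell $i$ and the work head is in block $j$. Otherwise it changes nothing. The new control value and the new block $j$ depend only on their two old values and on $w_i$. All other blocks are copied.

A round thus writes $h+1$ values, each from at most two values of the previous round, so width $2h+4$ suffices. We add ignored operands where fewer than two are needed.

The program writes the initial configuration and then sweeps through all rounds $(i,j)$ polynomially many times. Each sweep advances the machine by at least one step until it halts. A last instruction extracts the answer. ∎

Both remaining constructions spend one **stage** on each instruction $s>W$. Within a stage, we write $\alpha,\beta$ for $\alpha(s),\beta(s)$. For every pair $(u,v)\in\{0,\dots,R-1\}^2$, the stage presents the **candidate** token

$$\bigl(s,\;F_s(u,v,w_{i(s)})\bigr).$$

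The candidate with $(u,v)=(y_\alpha,y_\beta)$ is *correct*, and its datum is $y_s$. Note that $G\le T$ and $R^2\le T$.

A **blank** is the token $(-1,0)$. Each token's value is its datum. The last step is a blank that gives score $0$ to address $G$, so its output rounds to $y_G$.

### B.5 Pooled Eviction

**Proof of Lemma 17.** Two heads share a cache of budget $W$. We maintain the invariant that before stage $s$, the cache holds the tokens $(r,y_r)$ for $s-W\le r<s$, from oldest to youngest. The first $W$ positions establish it.

With scores $-j/T$, the weights of $W+1$ attended positions decrease strictly with $j$. The exponentials lie in $[1/e,1]$, so any two weights differ by at least $1/(3T(W+1))$. This gap exceeds $4\varepsilon$, which bounds the error in a comparison of two priorities. With scores $+j/T$, the same holds in the reverse order.

An idle step is a blank at which both heads use $-j/T$. The blank itself is evicted.

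Stage $s$ opens with the token $(s,0)$, at which both heads use $+j/T$. This evicts the oldest token, which has address $s-W$. From then on the stage keeps exactly one cached token with address $s$. We call it the *incumbent*. It is always the youngest cached token.

At the candidate for $(u,v)$, in position $t$, the first head uses $-j/T$. The second head gives the scores

$$K(y-u)^2\ \text{ at address }\alpha,\qquad K(y-v)^2\ \text{ at address }\beta,\qquad -K(j-t)^2\ \text{ at address }s.$$

In the second head, the candidate thus scores $0$ and the incumbent scores at most $-K$.

*If the candidate is incorrect,* one operand scores at least $K$, so the second head gives the candidate ideal weight $0$. The first head gives it less weight than any other token, by the gap above. The candidate is evicted.

*If the candidate is correct,* the second head gives ideal weight $1/3$ to it and to each operand, and $0$ to all other tokens. The incumbent has the least first-head weight among the $W$ cached tokens, so that weight is at most $1/W\le1/4$. Its priority is therefore below that of the candidate and that of every other cached token. The incumbent is evicted.

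At the end of the stage, the token with address $s$ has datum $y_s$. This restores the invariant. ∎

### B.6 Cumulative Eviction

**Proof of Lemma 18.** First let $\rho=0$ and $B=W+1$. Put

$$\gamma=\frac1{4G},\qquad \lambda_r=\frac12+r\gamma\le\frac34,\qquad \theta=\frac{\gamma}{100\,T}.$$

We describe each step by its *unnormalized weights* $\exp s_{t,j}$. Their logarithms will have the form required by Lemma 21.

Position $0$ has address $0$ and is called the *sink*. Its first step gives it ideal mass $1$. For $r=1,\dots,W$, position $r$ is the token $(r,0)$. It gives weight $\lambda_r$ to itself and $1-\lambda_r$ to the sink.

An idle step is a blank that gives weight only to the sink. No step gives weight to address $-1$, so blanks have mass at most $T\varepsilon$ and are evicted on arrival.

*The invariant.* Before stage $s$, the cache holds the sink and the tokens $(r,y_r)$ for $s-W\le r<s$. The token with address $r$ has mass within $\gamma/8$ of $\lambda_r$, and this remains true for as long as it is cached.

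*The candidates.* Let $\mu=\lambda_{s-W}+\gamma/2$. The candidate for $(u,v)$, in position $t$, uses the following weights.

| Address | Unnormalized weight |
|---|---|
| $0$ | $1-\mu$ |
| $s$ | $\mu\exp\bigl(-K(j-t)^2\bigr)$ |
| $\alpha$ | $\theta\exp\bigl((y-u)^2/R^2\bigr)$ |
| $\beta$ | $\theta\exp\bigl((y-v)^2/R^2\bigr)$ |

In ideal weights, an earlier candidate gains nothing and each operand gains at most $3\theta$. The new candidate receives mass

$$\frac{\mu}{1+\theta E},\qquad E=e^{(y_\alpha-u)^2/R^2}+e^{(y_\beta-v)^2/R^2}\in[2,6).$$

This mass is within $6\theta$ of $\mu$. The correct candidate has $E=2$, and every other candidate has $E\ge2+R^{-2}$. So the correct candidate leads by at least

$$\frac{\mu\,\theta R^{-2}}{(1+6\theta)^2}\;\ge\;\frac{\theta}{4R^2}\;\ge\;\frac1{1600\,T^3}\;>\;2T\varepsilon.$$

Every computed mass is within $T\varepsilon$ of its ideal value, so this lead survives rounding.

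Each candidate has mass within $\gamma/8$ of $\mu$. By the invariant, it is heavier than the token with address $s-W$. It is lighter than the sink and the tokens with addresses $s-W+1,\dots,s-1$. Hence the first candidate evicts the token with address $s-W$, which is not an operand. Each later step evicts the lighter of the two candidates present. The correct candidate is the one that remains.

*Restoring the invariant.* The stage ends with a blank that gives weight $\lambda_s-\mu$ to address $s$ and weight $1-(\lambda_s-\mu)$ to the sink. This brings the ideal mass of the survivor within $6\theta$ of $\lambda_s$.

Afterwards the survivor gains at most $3\theta$ per step as an operand. Until the final readout, its mass therefore differs from $\lambda_s$ by at most

$$6\theta+3\theta T+T\varepsilon\;\le\;10\,\theta T\;<\;\gamma/8.$$

The same bound holds for the first $W$ tokens. This proves the invariant.

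*A window of recent tokens.* For a window $\rho=O(b)$, take $B=W+1+\rho$. Insert $\rho$ idle steps after position $W$ and after every step of every stage.

A token now first becomes eligible for eviction $\rho$ steps after it arrives. Only idle steps occur in between, and they change no ideal mass except that of the sink. Blanks are evicted as they leave the window. So the comparisons among the other tokens, and their outcomes, are those of the case $\rho=0$, with $T$ now denoting the length of the longer script. Taking $\rho=W+1$ gives $\rho=B/2$. ∎
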